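# A Short Proof of the Confidence Bound for Bandits under Latent Reward Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pre-trained model can warm-start a linear bandit even when its rewards are in the wrong units, provided the learner estimates the conversion factor. Oetomo, Perera, Borovica-Gajic and Rubinstein gave a confidence ellipsoid for the resulting estimator. This paper gives a short, self-contained proof of their bound, with the same constants and no additional assumptions. The argument uses one error equation twice: pairing it with the scaling error bounds that error, and taking its norm gives the ellipsoid. It needs no formula for the scale estimate, and it covers rounds before and after the end of calibration together. It thereby also avoids an invalid step in the original proof.**

***Index Terms*—linear bandits, warm-start, confidence ellipsoids**

## I. Introduction

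Linear contextual bandits estimate an unknown reward parameter from the outcomes of their own actions [1]. Their analysis usually rests on a *confidence ellipsoid* that contains the parameter in all rounds with high probability. For ridge regression, the standard ellipsoid is that of Abbasi-Yadkori, Pál and Szepesvári [2].

To improve early rounds, a learner can shrink its estimate towards a pre-trained vector. Confidence bounds for a fixed vector appear in [3] and [4], and convex combinations of source models are treated in [5]. Shrinkage towards an affine subspace is studied in [6], whose bound requires a strictly positive penalty along the subspace. Oetomo *et al.* [7] shrink towards a multiple of the pre-trained vector. The multiplier is unpenalised: it is fitted during a calibration phase and then frozen.

The main theorem proved in [7], its Theorem 3, is a confidence ellipsoid for this estimator. (The regret bound stated there as Theorem 2 is imported from earlier work and is not our subject.) The proof, which is the only one we know of, starts from a closed form for the multiplier and analyses its deterministic and random parts separately. It treats full-rank and singular designs in turn, and then restarts the analysis for the rounds after calibration. That last stage uses an inequality that can fail (Section IV-A).

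We prove the theorem in full from the normal equations. The key point is that the bias cancels exactly when the error equation is paired with the scaling error. This is the familiar orthogonality argument of least-squares and Galerkin methods. The statement, including its projection and three-term form, is due to [7]. The probabilistic ingredient is the inequality of [2], which [7] cites and which we prove below for completeness.

## II. Background: Ridge Regression with a Rescaled Prior

In round $t\ge1$ the learner pulls an arm with context $x_t\in\mathbb R^d$ and receives $r_t=\theta_\star^Tx_t+\epsilon_t$. Fix $\lambda>0$ and set

$$
G_t=\sum_{i<t}x_ix_i^T,\qquad b_t=\sum_{i<t}r_ix_i,\qquad s_t=\sum_{i<t}\epsilon_ix_i,
$$

$$
V_t=\lambda I+G_t,\qquad A_t=I-\lambda V_t^{-1}=V_t^{-1}G_t .
$$

Thus $b_t=G_t\theta_\star+s_t$. In [7], $G_t$ is written $X_{t-1}^TX_{t-1}$. For $B\succeq0$ we put $\langle u,v\rangle_B=u^TBv$ and $\|u\|_B^2=\langle u,u\rangle_B$. When $\|u\|_B\neq0$ we also put

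$$
\operatorname{proj}_u^Bv=\frac{\langle u,v\rangle_B}{\|u\|_B^2}\,u .
$$

The learner has a pre-trained vector $\hat\mu\ne0$ and a calibration length $n_c\ge1$. Its loss is

$$
J_t(\kappa,\theta)=\sum_{i<t}(r_i-\theta^Tx_i)^2+\lambda\|\theta-\kappa\hat\mu\|^2 .
$$

In round $t\ge2$, let $k=\min\{t,n_c+1\}$. The pair $(\hat\kappa_k,\hat\theta_k)$ minimises $J_k$, and $\hat\theta_t$ minimises $J_t(\hat\kappa_k,\cdot)$. This is the estimator of [7], whose drift variable is $\theta-\kappa\hat\mu$.

## III. Confidence Ellipsoids with Latent Reward Scaling

### A. Normal Equations

We use only two properties of the estimator.

**Lemma 1.** *For $t\ge2$ and $k=\min\{t,n_c+1\}$,*

$$
V_t\hat\theta_t=b_t+\lambda\hat\kappa_k\hat\mu,\qquad\qquad \hat\mu^T(\hat\theta_k-\hat\kappa_k\hat\mu)=0. \tag{1}
$$

*Proof.* These are the conditions $\nabla_\theta J_t=0$ and $\partial_\kappa J_k=0$. □

A reader who takes Algorithm 1 of [7] as the definition can check (1) directly. When $\|\hat\mu\|_{A_k}\ne0$, which is the only case needed, that algorithm sets $\hat\kappa_k=\langle\hat\mu,b_k\rangle_{V_k^{-1}}/\|\hat\mu\|_{A_k}^2$. Its drift is $\hat\theta_t-\hat\kappa_k\hat\mu=V_t^{-1}b_t-\hat\kappa_kA_t\hat\mu$. Multiplying the drift by $V_t$ gives the first equation, and multiplying it by $\hat\mu^T$ at $t=k$ gives the second.

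### B. Confidence Analysis

**Theorem 2** ([7, Theorem 3])**.** *Suppose that, for a filtration $(\mathcal F_t)_{t\ge0}$, constants $L,R>0$ and every $t\ge1$:*

- *$x_t$ is $\mathcal F_{t-1}$-measurable and $\|x_t\|\le L$; and*
- *$\epsilon_t$ is $\mathcal F_t$-measurable and $\mathbb E[e^{a\epsilon_t}\mid\mathcal F_{t-1}]\le e^{a^2R^2/2}$ for all $a\in\mathbb R$.*

*Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $t\ge2$ satisfies*

$$
\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta_t+\lambda\phi_k\beta_k+\lambda\left\|\theta_\star-\operatorname{proj}_{\hat\mu}^{A_k}\theta_\star\right\|_{V_k^{-1}},
$$

*where $k=\min\{t,n_c+1\}$ and*

$$
\beta_t=R\sqrt{2\log\frac1\delta+d\log\Big(1+\frac{(t-1)L^2}{\lambda d}\Big)},
$$

$$
\phi_k=\min\left\{\frac1{\lambda_{\min}(G_k)},\ \frac{\|\hat\mu\|^2_{V_2^{-1}}}{\|\hat\mu\|^2-\lambda\|\hat\mu\|^2_{V_2^{-1}}}\right\}.
$$

A fraction in $\phi_k$ with zero denominator is read as $+\infty$. If both fractions are infinite, the bound is vacuous.

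*Proof.* We bound the error on every sample path, and then bound the noise.

*1) The Pathwise Bound:* Fix $t\ge2$ with $\phi_k<\infty$, and abbreviate $|v|=\|v\|_{V_k^{-1}}$. Since $V_k\succeq\lambda_{\min}(V_k)I$ and $V_k\succeq V_2$,

$$
\lambda+\frac1{\phi_k}=\max\left\{\lambda_{\min}(V_k),\ \frac{\|\hat\mu\|^2}{\|\hat\mu\|^2_{V_2^{-1}}}\right\}\le\frac{\|\hat\mu\|^2}{|\hat\mu|^2},
\qquad\text{that is,}\qquad |\hat\mu|^2\le\phi_k\|\hat\mu\|_{A_k}^2 . \tag{2}
$$

In particular, $p=\operatorname{proj}_{\hat\mu}^{A_k}\theta_\star$ is defined. Call $z=\hat\kappa_k\hat\mu-p$ the scaling error and $w=\theta_\star-p$ the bias. Subtracting $V_t\theta_\star$ from the first equation in (1) gives

$$
V_t(\hat\theta_t-\theta_\star)=s_t+\lambda(z-w). \tag{3}
$$

Take (3) in round $k$, where $z$ and $w$ are the same, and multiply it by $z^TV_k^{-1}$. As $z$ is a multiple of $\hat\mu$, the second equation in (1) turns the left side into $z^T(\hat\kappa_k\hat\mu-\theta_\star)=z^T(z-w)$. Collecting terms gives $z^TA_k(z-w)=z^TV_k^{-1}s_k$. But $z^TA_kw=0$ by the definition of $p$, so

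$$
\|z\|_{A_k}^2=z^TV_k^{-1}s_k . \tag{4}
$$

By (2), (4) and Cauchy–Schwarz, $|z|^2\le\phi_k\|z\|_{A_k}^2\le\phi_k|z||s_k|$. Hence $|z|\le\phi_k|s_k|$. Now take the $V_t^{-1}$-norm of (3) and use $V_t\succeq V_k$:

$$
\|\hat\theta_t-\theta_\star\|_{V_t}\le\|s_t\|_{V_t^{-1}}+\lambda\phi_k\|s_k\|_{V_k^{-1}}+\lambda\|w\|_{V_k^{-1}} . \tag{5}
$$

*2) The Noise:* It remains to show that, with probability at least $1-\delta$,

$$
\|s_t\|_{V_t^{-1}}\le\beta_t\quad\text{for all }t\ge1. \tag{6}
$$

This is the self-normalised bound of [2]. We recall its proof by the method of mixtures [8], following [1, Ch. 20].

For each $h\in\mathbb R^d$, the noise assumption with $a=h^Tx_t/R$ shows that $\exp(h^Ts_t/R-\|h\|_{G_t}^2/2)$ is a supermartingale for $(\mathcal F_{t-1})_{t\ge1}$, starting at $1$. By Tonelli's theorem, so is its average over $h\sim\mathcal N(0,\lambda^{-1}I)$. Completing the square, this average is

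$$
M_t=\Big(\frac\lambda{2\pi}\Big)^{d/2}\int e^{h^Ts_t/R-\|h\|_{V_t}^2/2}\,dh
=\frac{\exp\big(\|s_t\|^2_{V_t^{-1}}/(2R^2)\big)}{\sqrt{\det(V_t/\lambda)}} .
$$

Ville's inequality [9] states that a non-negative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$. Moreover, the AM–GM inequality for the eigenvalues gives

$$
\det(V_t/\lambda)\le\Big(\frac{\operatorname{tr}V_t}{\lambda d}\Big)^d\le\Big(1+\frac{(t-1)L^2}{\lambda d}\Big)^d .
$$

Taking logarithms in $M_t<1/\delta$ therefore yields (6). Substituting (6) into (5), at times $t$ and $k$, proves the theorem. □

**Remark 1.** *Part 1 replaces the whole argument of [7] apart from its appeal to [2]. Identity (4) carries the information that [7] obtains by solving for $\hat\kappa_k$ and splitting the solution. Here it comes from equation (3), which is needed anyway. No rank condition enters, and freezing the scale requires only $V_t\succeq V_k$.*

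**Remark 2.** *The event (6) does not involve $n_c$, so the calibration length may be chosen from the data. The proof also covers several pre-trained vectors. Let the centre $\kappa\hat\mu$ range instead over their span, and let $p$ be the $A_k$-orthogonal projection of $\theta_\star$ onto that span. Both orthogonality relations used for (4) persist. If $G_k$ is invertible, then $|z|^2\le\|z\|_{A_k}^2/\lambda_{\min}(G_k)$ for every $z$, so (5) holds with $\phi_k=1/\lambda_{\min}(G_k)$.*

### C. Strong Regularisation

A learner that trusts the direction of $\hat\mu$ will choose a large $\lambda$. Applying Cauchy–Schwarz to (4) in a different norm then improves the middle term. Write $\beta_k(\rho)$ for $\beta_k$ with $\rho$ in place of $\lambda$.

**Corollary 3.** *Fix $\rho>0$. Under the assumptions of Theorem 2, with probability at least $1-2\delta$, its bound holds for all $t\ge2$ with $\lambda\phi_k\beta_k$ replaced by $\sqrt{\lambda\phi_k(1+\rho\phi_k)}\,\beta_k(\rho)$.*

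*Proof.* The matrix $U=\rho I+G_k$ commutes with $V_k\succeq\lambda I$, so

$$
\lambda V_k^{-1}UV_k^{-1}\preceq V_k^{-1}U=A_k+\rho V_k^{-1}.
$$

Together with (4) and (2), this gives

$$
\|z\|_{A_k}^2\le\|V_k^{-1}z\|_U\,\|s_k\|_{U^{-1}}\le\sqrt{\frac{1+\rho\phi_k}{\lambda}}\;\|z\|_{A_k}\|s_k\|_{U^{-1}} .
$$

Hence $\lambda|z|\le\lambda\sqrt{\phi_k}\,\|z\|_{A_k}\le\sqrt{\lambda\phi_k(1+\rho\phi_k)}\,\|s_k\|_{U^{-1}}$. Use this when taking the norm of (3). Finally, apply (6) with each of the regularisers $\lambda$ and $\rho$, and take a union bound. □

## IV. Examples

### A. The Rounds after Calibration

For the rounds after calibration, with $k=n_c+1$, the proof in [7] uses the inequality

$$
\|\hat\kappa_k\hat\mu-\theta_\star\|_{V_k}\le\lambda\|w\|_{V_k^{-1}}+\lambda\phi_k\|s_k\|_{V_k^{-1}} .
$$

Take $d=2$, $\lambda=1$, $n_c=2$ and zero noise. Let $x_1=\hat\mu=e_1$, $x_2=e_2$ and $\theta_\star=e_1+e_2$. Then $V_3=2I$, $\hat\kappa_3=1$ and $w=e_2$, so the inequality reads $\sqrt2\le1/\sqrt2$ and is false.

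The theorem itself is unaffected, as Section III shows. In this example $\hat\theta_3=e_1+e_2/2$, and both sides of (5) equal $1/\sqrt2$ at $t=3$.

### B. A Single Noisy Observation

Take $d=1$, $x_1=\hat\mu=1$ and $t=k=2$. Then $\hat\theta_2=r_1$, $w=0$ and $\phi_2=1$, and both sides of (5) equal $\sqrt{1+\lambda}\,|\epsilon_1|$. Together, the two examples show that no term of (5) can be multiplied by a constant smaller than one.

As $\lambda$ grows in this example, the radius of Theorem 2 has order $\lambda$. The radius of Corollary 3 has order $\sqrt\lambda$, matching the true error.

## V. Conclusions

The confidence ellipsoid of [7] follows from the two normal equations, one application of Cauchy–Schwarz and the standard bound on the noise. This argument proves the stated bound in every round, including those after calibration. It also accommodates data-dependent calibration lengths and several pre-trained models, and it gives a smaller radius under strong regularisation.
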